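# Future-Dependent Off-Policy Evaluation without Future-Dependent Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Future-dependent off-policy evaluation (OPE) in partially observable MDPs (POMDPs) rests on a Bellman equation whose unknown is a function of the future and whose instruments are histories. Its guarantees assume that this equation has a solution. We ask what the equation says about the policy value when it has none, and find a sharp threshold. Let $\gamma$ be the discount factor, $C$ a bound on the second moment of the one-step importance ratio, and $\theta$ the rate at which the latent chain forgets, apart from finitely many eigenvalues. If $\gamma^4\theta^2C<1$, the equation determines the value: ridge solutions recover it without observability or invertibility, and we find the exact exponent of their worst-case bias. If $\gamma^4\theta^2C>1$, two POMDPs can have the same equation and opposite values, even with infinite windows and unrestricted function classes. At long horizons these values can approach the two ends of the feasible range. We also give a finite sample guarantee that needs neither realizability nor Bellman completeness.

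## 1 Introduction

OPE estimates the value of an evaluation policy from data logged by a behavior policy. Under partial observability, sequential importance sampling (SIS) [2] remains valid, but its variance grows exponentially with the horizon. Uehara et al. [1] proposed a model-free alternative. A *future-dependent value function* is a function of future observations whose conditional mean given the latent state is the latent value function. It solves a Bellman equation that contains a single importance ratio and uses the history as an instrument.

The identification theorem of [1] assumes that this equation has a solution, that histories are invertible proxies of the latent state, and that the policies overlap. With infinitely many latent states, a square-integrable solution need not exist for any window length. The estimator can be run regardless, and its population Bellman residual can be made arbitrarily small. This raises our question:

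> *When the future-dependent Bellman equation has no solution, does it still determine the policy value?*

The answer depends on one number. An SIS return truncated after $m$ steps, and corrected for the slow eigenvalues of the latent chain, solves the equation up to a residual of order $(\gamma\theta)^m$. Its norm is of order $(\gamma\sqrt C)^m$. Cumulative importance ratios solve the adjoint equation equally well. The error of the estimator is governed by the product of residual and norm, $(\gamma^2\theta\sqrt C)^m$. Our main construction shows that when this product grows, the equation itself can lose the value.

Our contributions are the following.

- We prove identification for $\gamma^4\theta^2C<1$ without assuming existence or invertibility, and determine the exponent of the worst-case regularization bias.
- We prove that identification fails for $\gamma^4\theta^2C>1$, whatever regularization is applied to the moments of the equation. One additional constraint restores it for every $\gamma$.
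- We give a finite sample bound for the linear estimator of [1] that requires neither realizability nor Bellman completeness.

### 1.1 Related Literature

**Future-dependent value functions.** Zhang and Jiang [3] show that these functions can be exponentially large, and bound them and their dual history weights under outcome and belief coverage. They also note that importance sampling solves both equations at a finite horizon. Our approximate solutions start from that observation. Later work studies history-dependent evaluation policies [4], belief-space coverings [5] and history-dependent logging [6, 7]. To our knowledge, identification from an unsolvable future-dependent Bellman equation has not been studied.

**OPE under mixing or low rank.** Hu and Wager [8] obtain minimax rates for truncated importance weighting in mixing POMDPs. Dann et al. [9] use the Cayley–Hamilton theorem to extrapolate importance-weighted rewards in low-rank MDPs. We borrow their idea of annihilating slow modes with a polynomial. Here the polynomial appears only in the analysis.

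**Functionals of inverse problems.** Bennett et al. [10] assume that the primal and adjoint equations both have solutions. Shen et al. [11] replace the exact solution by a least-squares solution. In our setting a least-squares solution would be exact, so it need not exist either. Lemma 7 combines the doubly robust identity of this literature with a standard Tikhonov argument [12].

**Limits of moment-based estimators.** Perdomo et al. [13] prove non-identification from LSTD moments in MDPs when a finite feature matrix is singular. Kulesza et al. [14] show that rank truncation can make spectral learning fail. Our obstruction persists with complete features and cannot occur with finitely many latent states. The construction uses combination locks, as in [9], and an infinite cancellation modeled on the Eilenberg swindle.

## 2 Preliminaries

**Model setup.** We use the discounted POMDP of [1], on standard Borel spaces. It has latent states $S_t$, observations $O_t\sim\mathbb O(\cdot\mid S_t)$, actions $A_t$, transitions $S_{t+1}\sim\mathbb T(\cdot\mid S_t,A_t)$ and rewards $R_t=r(S_t,A_t)\in[-1,1]$. The policies $\pi^e\ll\pi^b$ are memoryless and known. The ratio $\mu_t=\pi^e(A_t\mid O_t)/\pi^b(A_t\mid O_t)$ satisfies
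$$\mathbb E[\mu_t^2\mid O_t]\le C .$$
We assume $\gamma^2C>1$, the regime in which SIS can have infinite variance.

**Offline data.** The behavior process is stationary, and $\nu$ is the law of $S_t$. The target is
$$J=\mathbb E_{\pi^e}\Big[\sum_{t\ge0}\gamma^tR_t\Big],\qquad S_0\sim\nu .$$
Thus $\pi^e$ takes over a running system, whereas [1] also allows other initial laws. With $Y_t=(O_t,A_t,R_t)$, set
$$H=(Y_t)_{t<0},\qquad F=(Y_t)_{t\ge0},\qquad F'=(Y_t)_{t\ge1}.$$
Our windows include the logged rewards. Finite windows are obtained by choosing features that read finitely many coordinates.

**Notation.** Expectations without a subscript are under $\pi^b$, and we drop the time index $0$. Write $\rho_{i:j}=\mu_i\cdots\mu_j$, with empty product $1$. Let $Pg(s)=\mathbb E[\mu\, g(S_1)\mid S=s]$ be the latent transition operator of $\pi^e$. By Cauchy–Schwarz, $\|P\|\le\sqrt C$ on $L^2(\nu)$. With $\bar r(s)=\mathbb E[\mu R\mid S=s]$ and $V=\sum_t\gamma^tP^t\bar r$, we have $J=\nu V$. The *latent density ratios* are $d(\nu P^t)/d\nu$ for $t\ge0$. Finally,
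$$\Gamma=\frac1{1-\gamma},\qquad \kappa=\gamma\sqrt C>1 .$$

## 3 Identification via the Bellman Equation

A learnable future-dependent value function [1] is a solution $q$ of
$$(\mathcal Tq)(H):=\mathbb E[\mu\{R+\gamma q(F')\}-q(F)\mid H]=0. \tag{1}$$
We first make precise what it means to know this equation.

**Definition 1 (Bellman moments).** For finite or countable feature families $\phi_{\mathcal H},\phi_{\mathcal F}$, let
$$M=\mathbb E\big[\phi_{\mathcal H}(H)\{\phi_{\mathcal F}(F)-\gamma\mu\,\phi_{\mathcal F}(F')\}^\top\big],\quad y=\mathbb E[\mu R\,\phi_{\mathcal H}(H)],\quad \ell=\mathbb E[\phi_{\mathcal F}(F)].$$
The features are *complete* if they are orthonormal bases of $L^2(H)$ and $L^2(F)$. For $\alpha>0$, the *ridge value* is
$$J_\alpha=\ell^\top(M^\top M+\alpha I)^{-1}M^\top y .$$

With complete features, the square-summable solutions of $Mx=y$ correspond to the square-integrable solutions of (1). The identification formula of [1] then reads $J=\ell^\top x$. The ridge value is defined even when no solution exists.

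Our only structural condition concerns the latent chain. It asks nothing of the informativeness of observations.

**Definition 2 (Forgetting).** For $\theta\in(0,1]$, a POMDP is *$\theta$-forgetting* if there are a constant $K$ and a real monic polynomial $\chi$ of degree $k\ge0$, with all roots in the closed unit disc, such that
$$\|\chi(P)P^t\|_{L^2(\nu)\to L^2(\nu)}\le K\theta^t\qquad\text{for all }t\ge0 .$$

**Example 1 (Overlap and mixing).** If the latent density ratios are at most $W$, Jensen's inequality gives the condition with $\theta=1$, $\chi=1$ and $K=\sqrt W$. If $P^t$ converges in operator norm at rate $\theta^t$, it holds with $\chi(z)=z-1$.

**Example 2 (Compact dynamics).** If $P$ is compact, the condition holds for every $\theta>0$. Take $\chi$ to be the characteristic polynomial of $P$ on the spectral subspace of the eigenvalues of modulus at least $\theta$. These lie in the closed unit disc because $P^*$ is a contraction of $L^1(\nu)$.

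This covers all finite POMDPs. It also covers $S_{t+1}=f(S_t,A_t)+\mathcal N(0,\sigma^2I)$ with $f$ bounded and any sensor. There, convexity of the $\chi^2$-divergence bounds the squared Hilbert–Schmidt norm of $P$ by $\exp(4\|f\|_\infty^2/\sigma^2)$.

Our results are stated in terms of the exponent
$$\beta=\frac{\log\{1/(\gamma^4\theta^2C)\}}{2\log(C/\theta^2)}\in\Big(-\frac12,\frac12\Big). \tag{2}$$

**Theorem 1 (Identification).** Suppose the POMDP is $\theta$-forgetting and the features are complete. For $0<\alpha\le1$,
$$|J_\alpha-J|\le c\,\Gamma^{2k+1}\alpha^{\beta},$$
where $c$ depends only on $C,\theta,k,K$ and a positive lower bound on $\kappa-1$. In particular, if $\gamma^4\theta^2C<1$, then $J=\lim_{\alpha\to0}J_\alpha$, so the Bellman moments determine $J$.

Under overlap alone, the theorem reaches $\gamma<C^{-1/4}$, whereas finite variance of SIS is guaranteed only for $\gamma<C^{-1/2}$. When $\theta^2C\le1$, it covers every discount factor. Both the exponent and the threshold are sharp.

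**Theorem 2 (Sharpness).** Fix $C>1$ and $\theta\in(0,1]$. Each POMDP below has two actions and uniformly bounded latent density ratios, and is $\theta$-forgetting with $\chi(z)=z-1$. All features are complete.

- **(2a)** For every $\varepsilon>0$ and all sufficiently small $\alpha$, some finite POMDP with $K=4$ has $|J_\alpha-J|\ge\alpha^{\beta+\varepsilon}$.
- **(2b)** Whatever the sign of $\beta$, there is a POMDP in which (1) has no square-integrable solution.
- **(2c)** If $\gamma^4\theta^2C>1$, there are two POMDPs, and features for each, with identical Bellman moments and values $J>0$ and $-J$. In both, $J_\alpha=0$ for every $\alpha$.
- **(2d)** Suppose $\theta^2C>1$ and let $\varepsilon>0$. For all $\gamma$ close to $1$, the pair in (2c) can be chosen with
$$(1-\gamma)J\ge\min\{1,\sqrt{C-1}\}-\varepsilon ,$$
and with $K$ and the latent density ratios bounded by a fixed power of $\Gamma$.

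By (2c), every rule that depends only on the Bellman moments errs by at least $J$ on one of the two POMDPs. This includes ridge regularization with any tuning based on the moments, truncated singular value decomposition, and early-stopped gradient descent. For $C\ge2$, (2d) says that the equation can leave nearly the whole range $[-\Gamma,\Gamma]$ undecided.

The data still identify $J$, through SIS. The information is lost in passing to the Bellman equation. In the construction, expected rewards grow like $\gamma^{-t}$ over long stretches, and such growth nearly cancels in (1). In an MDP one excludes it by clipping the value function. A future-dependent value function may have to leave $[-\Gamma,\Gamma]$, but its conditional mean does not. Constraining that mean is enough.

**Proposition 3 (Transversality).** In any POMDP, let $q\in L^2(F)$ satisfy $|\mathbb E[q(F)\mid H]|\le\Gamma$ almost surely. For every $m\ge0$,
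$$|\mathbb E[q(F)]-J|\le\frac{\kappa^m}{\kappa-1}\|\mathcal Tq\|_2+2\Gamma\gamma^m .$$
There are such $q$ with $\|\mathcal Tq\|_2$ arbitrarily small. Hence minimizing the residual under this constraint identifies $J$ for every $\gamma$.

## 4 Estimation with Linear Models

We use the linear minimax estimator of [1, Example 2], with no stabilizer and a unit penalty on the critic.

> **Algorithm 1 (Ridge future-dependent LSTD).**
> **Input:** $n$ windows, finite feature families $\phi_{\mathcal H},\phi_{\mathcal F}$, and $\alpha>0$.
> 1. Compute the sample averages $\hat M,\hat y,\hat\ell$ of the Bellman moments.
> 2. Return $\hat J=\hat\ell^\top(\hat M^\top\hat M+\alpha I)^{-1}\hat M^\top\hat y$.

In place of realizability and completeness, we impose a condition that the user can enforce.

**Definition 3 (Admissible features).** Features are *admissible with length $L$ and constant $b$* if:

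1. $\|x^\top\phi_{\mathcal F}\|_2\le b|x|$ and $\|w^\top\phi_{\mathcal H}\|_2\le b|w|$ for all coefficient vectors $x,w$.
2. For $0\le t<L$, the functions $\rho_{0:t}R_t$ and $\rho_{-t:-1}$ are linear in $\phi_{\mathcal F}$ and $\phi_{\mathcal H}$ respectively, with coefficient norms at most $bC^{t/2}$.

Complete features are admissible for every $L$, with $b=\sqrt C$.

**Example 3 (Importance-ratio features).** Take $C^{-t/2}\rho_{0:t}R_t$ and $C^{-t/2}\rho_{-t:-1}$ for $t<L$. The $(i,j)$ entries of both Gram matrices are at most $C^{1-|i-j|/2}$ in absolute value. So these features are admissible, with $b$ depending only on $C$. Any further features with a bounded Gram matrix can be appended.

## 5 Finite Sample Results

As in [1], we take the windows to be i.i.d.

**Theorem 4 (Finite sample property of $\hat J$).** Suppose that:

- **(4a)** the POMDP is $\theta$-forgetting;
- **(4b)** the features are admissible with $L\ge k+1+\log n/\log C$;
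- **(4c)** $\mathbb E|\phi_{\mathcal H}(H)|^2\le d$ and $\mathbb E[|\phi_{\mathcal F}(F)|^2\mid S]\le d$, where $1\le d\le\sqrt n$.

With $\alpha=d^2/n$,
$$\mathbb E|\hat J-J|\le c\,\Gamma^{2k+1}\,(d^2/n)^{\beta},$$
where $c$ depends only on $b$ and the quantities listed in Theorem 1.

For Example 3 we may take $L=\lceil2\log n/\log C\rceil$ and $d=CL$, which meet (4b) and (4c) for large $n$. This tuning uses neither $\theta$ nor $\chi$. As $\theta\to0$, $\beta\to1/2$ uniformly in $\gamma$. For each system in Example 2 and each $\varepsilon>0$, Algorithm 1 therefore has error $O(n^{-1/2+\varepsilon})$, with a constant polynomial in the horizon as $\gamma\to1$.

## 6 Conclusion

The future-dependent Bellman equation does not need a solution to determine the policy value. It determines the value when $\gamma^4\theta^2C<1$ and can fail to do so when $\gamma^4\theta^2C>1$. In the second regime, a range constraint on the conditional mean supplies the missing information.

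The boundary case $\gamma^4\theta^2C=1$ remains open. Theorem 2 shows that $\beta$ is the exact exponent of the worst-case population bias, but we do not claim that Theorem 4 is optimal among all estimators. Nonlinear function classes and memory-based policies are natural next steps.

## A Proof of Section 3

Put $\lambda=\theta/\sqrt C<1$. Then $\gamma\theta=\kappa\lambda$, and (2) says that $\lambda^{2\beta}=\kappa^2\lambda$.

Write $\bar q(s)=\mathbb E[q(F)\mid S=s]$. The Markov property, stationarity and importance weighting give
$$\mathbb E[\rho_{0:t}R_t\mid S]=P^t\bar r(S),\qquad \mathbb E[\rho_{-t:-1}\,g(S)]=\nu P^tg,$$
$$\mathbb E[q(F)-\gamma\mu q(F')\mid S,H]=(I-\gamma P)\bar q(S). \tag{3}$$
Let $\Psi(x,w)=\ell^\top x+w^\top(y-Mx)$ be the doubly robust functional.

### A.1 Proof of Theorem 1

**Lemma 5 (Approximate solutions).** Suppose the POMDP is $\theta$-forgetting and the features are admissible with $L\ge m+k$. There are $x,w$ such that
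$$|x|,\,|w|\le c\Gamma^k\kappa^m,\qquad |y-Mx|,\ |\ell-M^\top w|\le c\Gamma^k(\gamma\theta)^m,$$
$$|\Psi(x,w)-J|\le c\Gamma^{2k+1}(\gamma\theta)^{2m}.$$

*Proof.* Let $p(z)=(\gamma z)^m\chi(z)/\chi(1/\gamma)=\sum_ip_iz^i$. The roots of $\chi$ lie in the closed unit disc, so $|\chi(1/\gamma)|\ge(1/\gamma-1)^k$. Hence
$$\|p(P)P^t\|\le K\Gamma^k(\gamma\theta)^m\theta^t,\qquad \sum_i\gamma^{-i}|p_i|\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^k\le(2\Gamma)^k. \tag{4}$$
Since $p(1/\gamma)=1$, the function $u(z)=\{1-p(z)\}/(1-\gamma z)$ is a polynomial of degree less than $m+k$. Its coefficients are $u_t=\gamma^t\sum_{i>t}\gamma^{-i}p_i$, so $|u_t|\le(2\Gamma)^k\gamma^t$.

By admissibility there are $x,w$ of the stated norms with
$$x^\top\phi_{\mathcal F}=\sum_tu_t\,\rho_{0:t}R_t,\qquad w^\top\phi_{\mathcal H}=\sum_tu_t\,\rho_{-t:-1}.$$
For arbitrary $\xi=\tilde w^\top\phi_{\mathcal H}$ and $q=\tilde x^\top\phi_{\mathcal F}$, (3) gives
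$$\tilde w^\top(y-Mx)=\mathbb E[\xi(H)\,(p(P)\bar r)(S)],\qquad \tilde x^\top(\ell-M^\top w)=\nu\,p(P)\bar q .$$
Both residuals therefore have norm at most $b\|p(P)\|$. Finally, since $\bar r=(I-\gamma P)V$,
$$\Psi(x,w)=\nu\,u(P)\{I+p(P)\}\bar r=J-\nu\,p(P)^2V .$$
The last term is at most $\|p(P)\|\sum_t\gamma^t\|p(P)P^t\|$ in absolute value. Now apply (4). ∎

Let $m\ge0$ be the least integer with $\lambda^m\le\sqrt\alpha$. Then
$$(\gamma\theta)^m\le\kappa^m\sqrt\alpha,\qquad \kappa^{2m}\sqrt\alpha\le\lambda^{-1}(\lambda^m)^{2\beta}\le c\,\alpha^\beta. \tag{5}$$
Apply Lemma 7 (Appendix C) to the pair from Lemma 5. Both $e(x)$ and $e^*(w)$ are at most $c\Gamma^k\kappa^m\sqrt\alpha$. Therefore
$$|J_\alpha-J|\le c\Gamma^{2k}\kappa^{2m}\sqrt\alpha+c\Gamma^{2k+1}\kappa^{2m}\alpha\le c\Gamma^{2k+1}\alpha^\beta. \qquad∎$$

### A.2 Proof of Theorem 2

All POMDPs here have actions $\{0,1\}$, with $\pi^b(1\mid o)=1/C$ and $\pi^e(1\mid o)=1$. Thus $\mathbb E[\mu^2\mid O]=C$. Rewards are functions of observations.

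We may assume $\varepsilon\le1/20$. Constants depend only on $C,\theta,\varepsilon$ and a number $\gamma_0$ with $C^{-1/2}<\gamma_0\le\gamma$. Put $c_0=1-1/C$.

Since the features are complete, we regard $M$ as the operator $q\mapsto\mathbb E[q(F)-\gamma\mu q(F')\mid H]$ from $L^2(F)$ to $L^2(H)$. Then $y=\mathbb E[\mu R\mid H]$ and $\ell=1$. We write $(f\otimes g)q=\langle g,q\rangle f$.

**The spectral measure.** In a finite POMDP, $M$ has finite rank. Let $(\sigma_i,u_i,v_i)_{i\ge0}$ be its nonzero singular triples, in decreasing order, and define the signed measure
$$\Lambda=\sum_i\frac{\langle y,u_i\rangle\langle \ell,v_i\rangle}{\sigma_i}\,\delta_{\sigma_i}.$$
Then
$$J_\alpha=\sum_{\sigma>0}\frac{\sigma^2}{\sigma^2+\alpha}\Lambda\{\sigma\},\qquad J=\sum_{\sigma>0}\Lambda\{\sigma\}. \tag{6}$$
The second identity follows from the first, Theorem 1 and Example 2.

**Centering.** Suppose $M=\Gamma^{-1}1\otimes f+E$, where $\|f-1\|\le1/2$ and $\Gamma\|E\|$ is small. All singular values except $\sigma_0$ are at most $\|E\|$. The relations $u_0=Mv_0/\sigma_0$ and $v_0=M^*u_0/\sigma_0$ give, after a choice of sign,
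$$u_0=1+O(\Gamma\|E\|),\qquad v_0=f/\|f\|+O(\Gamma\|E\|). \tag{7}$$
We *center* the POMDP by adding $-\langle y,u_0\rangle/\langle1,u_0\rangle$ to every reward. This constant has size at most $2\|y\|$, and it removes the atom at $\sigma_0$. Since $1=\Gamma M1$, centering changes $J$ by at most $2\Gamma\|y\|$, and changes $\Lambda$ by at most the same amount in total variation.

The following lemma, proved in Appendix C, supplies the building block.

**Lemma 6 (A pair of opposite atoms).** There is a constant $c$ with the following property. For every $\gamma\in[\gamma_0,1)$ and $0<\sigma\le(2\Gamma)^{-c}$, there is a finite POMDP $\mathcal M_\sigma$ with
$$\Lambda=G\,(\delta_\sigma-\delta_{\sigma'}+\Lambda'),\qquad G\ge\sigma^{2\beta+\varepsilon},\qquad\|\Lambda'\|_{\rm TV}\le\varepsilon,$$
where $\sigma'$ and the support of $\Lambda'$ lie in $(0,2\sigma/3]$. It has $|R|\le1+\varepsilon$ and latent density ratios at most $3$, and is $\theta$-forgetting with $\chi(z)=z-1$ and $K=4$. Every solution of $Mq=y$ has norm at least $\sigma^{-1/c}$.

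At the end of each construction we divide all rewards by $1+\varepsilon$.

**Mixtures.** Given countably many POMDPs, draw a label $i$ with probability $p_i$, keep it fixed, include it in every observation, and run POMDP $i$. The operators $P$ and $M$ are then direct sums. The vectors $y$ and $\ell$ have components $\sqrt{p_i}\,y_i$ and $\sqrt{p_i}\,\ell_i$. Values and spectral measures are therefore averaged with weights $p_i$. The constant $K$ and the bound on the latent density ratios are the suprema over the components.

**Proof of (2a).** Take $\mathcal M_\sigma$ with $\sigma=\sqrt\alpha$. By (6), $J_\alpha-J\ge G(9/13-1/2-\varepsilon)$. After rescaling the rewards, this is at least $\alpha^{\beta+\varepsilon/2}/10$, which exceeds $\alpha^{\beta+\varepsilon}$ for small $\alpha$.

**Proof of (2b).** Mix the POMDPs $\mathcal M_{2^{-j}}$ over all large $j$, with weights proportional to $j^{-2}$. The squared norm of a solution would be at least a positive multiple of $\sum_jj^{-2}2^{2j/c}=\infty$.

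**Proof of (2c) and (2d).** Choose $\gamma_0\le\gamma$ with $\gamma_0^4\theta^2C>1$, and let $-\beta_0<0$ be the value of $\beta$ at $\gamma_0$. Take $\varepsilon\le\beta_0$ so small that
$$\vartheta:=(1+\varepsilon)(2/3)^{\beta_0}<1 .$$
Since $\beta$ decreases with $\gamma$, Lemma 6 gives $G\ge\sigma^{-\beta_0}$.

*First step: a large value carried by small singular values.* Let $a=\min\{1,\sqrt{C-1}\}$ and $T=\lceil c'\log(2\Gamma)\rceil$, with $c'$ a large constant. The state consists of a counter $i\in\{0,\dots,T\}$ and a sign. Action $1$ moves the counter to $\min(i+1,T)$, and action $0$ resets it to $0$. The sign is drawn afresh at each step with mean $a\mathbf 1\{i=T\}$. It is both the observation and the reward. Call this POMDP the *lock*.

The lock has value at least $a\gamma^T\Gamma$, and its latent density ratios are at most $C^T$. Since $(P-I)P^T=0$ and $\|P\|\le\sqrt C$, it is $\theta$-forgetting with $K=2\sqrt C\lambda^{-T}$.

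Let $N=\min\{t\ge0:A_t=0\}$, so that $\Pr(N\ge t)=C^{-t}$. Let $Q_i$ be the law of $F$ given counter $i$. Then
$$\frac{dQ_i}{dQ_0}=\prod_{T-i\le t\le\min(N,T-1)}(1+aO_t).$$
Because $1+a^2\le C$,
$$\chi^2(Q_i\,\|\,Q_0)\le\sum_{j=1}^iC^j\Pr(N\ge T-i+j-1)=i\,C^{\,i+1-T}.$$
The history determines the counter, which equals $i$ with probability at most $C^{-i}$ and equals $0$ with probability $c_0$. In particular, $|Q_iq-Q_0q|^2\le\chi^2(Q_i\|Q_0)\|q\|^2/c_0$. At counter $i$ we have $Mq=Q_iq-\gamma Q_{\min(i+1,T)}q$. Averaging over $i$ yields
$$M=\Gamma^{-1}1\otimes1+E,\qquad \|E\|,\ \|y\|\le\epsilon_T:=cTC^{-T/2}.$$

The function $q=\sum_{t<T}\gamma^t\rho_{0:t}R_t+\Gamma\gamma^T\rho_{0:T}R_T$ solves $Mq=y$ and has norm $O(\Gamma\kappa^T)$. The mass of $\Lambda$ contributed by the $i$th singular triple is $\langle q,v_i\rangle\langle1,v_i\rangle$. By (7) and Cauchy–Schwarz, the masses with $i\ge1$ have absolute sum $O(\Gamma^2\kappa^T\epsilon_T)$.

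Center the lock, and call its measure $\Lambda_0$. For $c'$ large, its value is at least $(1-\varepsilon)a\gamma^T\Gamma$, its rewards are at most $1+\varepsilon$ in size, and
$$\operatorname{supp}\Lambda_0\subset(0,\epsilon_T],\qquad\|\Lambda_0\|_{\rm TV}=O(\Gamma^2T\gamma^T).$$
Moreover, Lemma 6 applies to every $\sigma\le\epsilon_T$.

*Second step: cancel every atom.* Define $\operatorname{cost}(\Lambda)=\sum_\sigma\sigma^{\beta_0}|\Lambda\{\sigma\}|$. Suppose the finitely supported measure $\Lambda_j$ has been constructed. For each of its atoms $g\delta_\sigma$, add the measure of $\mathcal M_\sigma$ with coefficient $-g/G$. This replaces the atom by $g(\delta_{\sigma'}-\Lambda')$. Call the result $\Lambda_{j+1}$. Then
$$\operatorname{cost}(\Lambda_{j+1})\le\vartheta\operatorname{cost}(\Lambda_j),\qquad\operatorname{supp}\Lambda_j\subset(0,(2/3)^j\epsilon_T].$$
The coefficients used in round $j$ have absolute sum at most $\operatorname{cost}(\Lambda_j)$. Over all rounds, their absolute sum is at most
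$$\frac{\operatorname{cost}(\Lambda_0)}{1-\vartheta}=O(\epsilon_T^{\beta_0}\Gamma^2T\gamma^T)\le\varepsilon a\gamma^T,$$
again for $c'$ large.

Now mix the lock with all the added POMDPs. Give the lock weight $1$ and each other component the absolute value of its coefficient, and normalize. Multiply the rewards of each added component by the sign of its coefficient.

Only finitely many components have mass at any given $\sigma>0$, and their contributions cancel. So the spectral measure of the mixture is zero, and $J_\alpha=0$ for every $\alpha$. Each added component has value at most $(1+\varepsilon)\Gamma$ in size. After normalizing the weights and rewards,
$$J\ge\frac{1-\varepsilon-\varepsilon(1+\varepsilon)}{(1+\varepsilon)^2}\,a\gamma^T\Gamma\ge(1-5\varepsilon)\,a\gamma^T\Gamma>0. \tag{8}$$

*Third step: reverse the rewards.* The operator $M$ of the mixture is a direct sum of finite-rank operators. For each singular value $\sigma>0$, identify the left and right singular spaces through $M/\sigma$. The components $y_\sigma$ and $\ell_\sigma$ in this space are orthogonal, since $\Lambda\{\sigma\}=0$. The reflection along $y_\sigma$ therefore negates $y_\sigma$ and fixes $\ell_\sigma$. If $y_\sigma=0$, use the identity.

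Act by these maps on the singular spaces, by $-1$ on $\ker M^*$, and by $+1$ on $\ker M$. This defines orthogonal maps $U_{\mathcal H},U_{\mathcal F}$ with
$$U_{\mathcal H}M=MU_{\mathcal F},\qquad U_{\mathcal H}y=-y,\qquad U_{\mathcal F}\ell=\ell .$$
The mixture with negated rewards has value $-J$ and triple $(M,-y,\ell)$. In the bases $U_{\mathcal H}\phi_{\mathcal H}$ and $U_{\mathcal F}\phi_{\mathcal F}$, its Bellman moments equal those of the original mixture. This proves (2c).

For (2d), fix $\gamma_0$ and let $\gamma\to1$. Since $T=O(\log\Gamma)$, we have $\gamma^T\to1$, and both $\lambda^{-T}$ and $C^T$ are polynomial in $\Gamma$. The claim follows from (8), as $\varepsilon$ is arbitrary. ∎

### A.3 Proof of Proposition 3

Let $\xi=\sum_{t<m}\gamma^t\rho_{-t:-1}$, so that $\|\xi\|_2\le\kappa^m/(\kappa-1)$. By (3) and telescoping,
$$\mathbb E[\xi\,\mathcal Tq]=J-\mathbb E[q(F)]+\gamma^m\nu P^m(\bar q-V).$$
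We have $|V|\le\Gamma$ and
$$|\nu P^m\bar q|=\big|\mathbb E\big[\rho_{-m:-1}\,\mathbb E[q(F)\mid H]\big]\big|\le\Gamma .$$
This proves the bound. The function $\sum_{t<j}\gamma^t\rho_{0:t}R_t$ satisfies the constraint and has residual at most $\gamma^j$. ∎

## B Proof of Section 5

We prove Theorem 4. Choose $m$ as in (5). Since $\lambda\le C^{-1/2}$ and $\alpha\ge1/n$, we have $m\le1+\log n/\log C$. So Lemma 5 applies. It gives a deterministic pair with $\max(1,|x|,|w|)\le B:=c\Gamma^k\kappa^m$.

Let $\mathcal E=\|\hat M-M\|_{\rm F}+|\hat y-y|+|\hat\ell-\ell|$. Conditioning on $S_0$ and $S_1$ respectively, (4c) gives
$$\mathbb E\big[|\phi_{\mathcal H}(H)|^2|\phi_{\mathcal F}(F)|^2\big]\le d^2,\qquad\mathbb E\big[|\phi_{\mathcal H}(H)|^2\mu^2|\phi_{\mathcal F}(F')|^2\big]\le Cd^2 .$$
The summands of $\hat y$ and $\hat\ell$ have second moments at most $Cd$ and $d$. Hence $\mathbb E\mathcal E^2\le cd^2/n=c\alpha$.

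Replacing the moments by their sample versions changes $e(x)$ and $e^*(w)$ by at most $B\mathcal E$, and changes $\Psi(x,w)$ by at most $B^2\mathcal E$. Lemma 7, applied to the sample moments, gives
$$|\hat J-J|\le\frac{B^2(c\sqrt\alpha+\mathcal E)^2}{\sqrt\alpha}+B^2\mathcal E+|\Psi(x,w)-J| .$$
Take expectations and use Lemma 5 and (5). ∎

## C Auxiliary Lemmas

**Lemma 7.** Let $M$ be any bounded operator between Hilbert spaces, and let $y,\ell,x,w$ be any vectors in the appropriate spaces. Put
$$e(x)^2=|y-Mx|^2+\alpha|x|^2,\qquad e^*(w)^2=|\ell-M^\top w|^2+\alpha|w|^2 .$$
Then $|J_\alpha-\Psi(x,w)|\le e(x)\,e^*(w)/\sqrt\alpha$.

*Proof.* Let $x_\alpha$ minimize $e^2$, so that $J_\alpha=\ell^\top x_\alpha$. Then
$$J_\alpha-\Psi(x,w)=(\ell-M^\top w)^\top(x_\alpha-x)-w^\top(y-Mx_\alpha).$$
Expanding the quadratic $e^2$ at its minimizer gives $e(x)^2\ge|y-Mx_\alpha|^2+\alpha|x-x_\alpha|^2$. Apply Cauchy–Schwarz. ∎

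### Proof of Lemma 6

Put $\zeta=\varepsilon\log(1/\lambda)/5$. The construction has two parameters, an integer $m$ and an amplitude $\eta\in[e^{-2\zeta m},e^{-\zeta m}]$.

In this proof, $o(1)$ denotes a quantity whose norm is at most $e^{-m/c}$ whenever $m\ge c\log(2\Gamma)$, for some constant $c$, uniformly in $\eta$ and $\gamma\ge\gamma_0$. Multiplication by fixed powers of $m$ and $\Gamma$ preserves this property.

**First step: a shift register.** Index $\mathbb R^{m+1}$ by $0,\dots,m$. Let $\mathbf k=(\kappa^{-t})_t$, let $\mathbf n$ be the unit vector along $(C^{-t/2})_t$, and let $\Pi=I-\mathbf n\mathbf n^\top$. The first two coordinates show that $|\Pi\mathbf k|\ge(1-\gamma)/\sqrt{2C}$. Set
$$\omega=\frac{3}{2|\mathbf k||\Pi\mathbf k|}=O(\Gamma),\qquad\tau=\eta\lambda^m,\qquad\Delta=\kappa^m\tau=\eta(\gamma\theta)^m .$$
Define $h_t=\Delta\gamma^{-t}\{1+\omega(m-t+1)\kappa^{-m}\}$ for $0\le t\le m$, and $h_t=0$ for $t>m$. Then $\sum_t\theta^{-t}h_t=O(m\eta)=o(1)$, and
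$$h_t-\gamma h_{t+1}=\tau\big(\omega\gamma^{-t}+C^{m/2}\mathbf 1\{t=m\}\big),\qquad 0\le t\le m. \tag{9}$$

The state is $s=(s_0,\dots,s_m)\in\{\pm1\}^{m+1}$, and $O=R=s_0$. State densities are relative to the uniform law.

- Under action $1$, with probability $\theta$ the state shifts left and receives a fresh fair bit. Otherwise it is redrawn uniformly.
- Under action $0$, the state is redrawn from the density $1+\sum_t\theta^{-t}h_ts_t$.

Action $1$ maps the density $1+\sum_t\theta^{-t}g_ts_t$ to $1+\sum_t\theta^{-t}g_{t+1}s_t$, where $g_{m+1}=0$. So $\nu$ and all the laws $\nu P^t$ have densities in $[1/2,3/2]$, and the latent density ratios are at most $3$. In $L^2$ of the uniform law, $P^t$ is within $\theta^t$ of the averaging operator. Hence $\|(P-I)P^t\|\le2\sqrt3\,\theta^t\le4\theta^t$ on $L^2(\nu)$.

**Second step: the Bellman moments.** Let $Q$ be the law of $F$ from a uniform state. Let $N=\min\{t\ge0:A_t=0\}$ and $\psi_t=C^{t/2}\mathbf 1\{N\ge t\}O_t$. The functions $1,\psi_0,\dots,\psi_m$ are orthonormal in $L^2(Q)$.

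The bit $s_t$ is emitted exactly when the first $t$ transitions are shifts. Otherwise it is erased unseen. Therefore a state density $1+\sum_t\theta^{-t}g_ts_t$ gives $F$ the density $1+\sum_tg_tC^{-t/2}\psi_t$ relative to $Q$.

Let $Z$ be the number of consecutive actions $1$ at the end of $H$, capped at $m+1$. For $i\le m$, $\Pr(Z=i)=c_0C^{-i}$. Given $Z=i\le m$ and everything up to the last reset, the same reasoning shows that $(O_{-i},\dots,O_{-1},S)$ has density
$$1+D+\sum_t\theta^{-t}h_{i+t}s_t,\qquad D=\sum_{t<i}h_tO_{t-i}=o(1).$$
On $\{Z=m+1\}$ the state is uniform given $H$, and we put $D=0$.

Let $f$ be the density of $Q$ relative to the law of $F$. It equals $1+o(1)$ uniformly. Conditioning on $H$ gives
$$Mq=\Gamma^{-1}\langle f,q\rangle+\frac1{1+D}\sum_t(h_{Z+t}-\gamma h_{Z+t+1})\,C^{-t/2}\langle f\psi_t,q\rangle,$$
$$y=\frac{h_Z}{1+D},\qquad \ell=f+\sum_t\mathbb E[h_{Z+t}]\,C^{-t/2}f\psi_t . \tag{10}$$
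In particular, $\operatorname{rank}M\le m+2$. Also $J=\sum_t\gamma^t\mathbb E[h_{Z+t}]=O(m\Delta)$, because $\gamma C>1$.

Consider the orthonormal systems $\{\mathbf 1\{Z=i\}/\sqrt{c_0C^{-i}}\}_{i\le m}$ in $L^2(H)$ and $\{\sqrt f\,\psi_t\}_{t\le m}$ in $L^2(F)$. Identify each span with $\mathbb R^{m+1}$, and extend matrices by zero. Multiplication by $\sqrt f$ or by $(1+D)^{-1}$ differs from the identity by $o(1)$.

Let $X$ be the matrix that reverses the coordinates, and put $c_1=c_0/\{1-1/(\gamma C)\}$. Substituting (9) into (10) gives
$$M=\Gamma^{-1}1\otimes f+\sqrt{c_0}\,\tau\{\omega\mathbf k\mathbf k^\top+X+o(1)\},$$
$$y=\sqrt{c_0}\,\Delta\{\mathbf k+o(1)\},\qquad\ell=f+c_1\Delta\{\mathbf k+o(1)\}.$$

**Third step: reduction to a $2\times2$ matrix.** The estimates (7) apply with $\|E\|=O(\Gamma\tau)$. Moreover, $1=\mathbf n+o(1)$ in $L^2(H)$, and $f$ is within $o(1)$ of $\sqrt f$, which is orthogonal to every $\sqrt f\psi_t$. Project out $u_0$ and $v_0$. Since $\tau/\Delta=\kappa^{-m}$, what remains is
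$$M_1=\sqrt{c_0}\,\tau\{\tfrac32\mathbf u\mathbf v^\top+\Pi X+o(1)\},$$
$$y_1=\sqrt{c_0}\,\Delta|\Pi\mathbf k|\{\mathbf u+o(1)\},\qquad\ell_1=c_1\Delta|\mathbf k|\{\mathbf v+o(1)\},$$
where $\mathbf u=\Pi\mathbf k/|\Pi\mathbf k|$ and $\mathbf v=\mathbf k/|\mathbf k|$.

The entries of $\mathbf u,\mathbf v,\mathbf n$ are $O(\Gamma\kappa^{-t})$. So $X\mathbf v$ is within $o(1)$ of a unit vector $\mathbf u'$ orthogonal to both $\mathbf u$ and $\mathbf n$. Reverse the coordinates of the domain. Up to $o(1)$, $\ell_1$ now points along $\mathbf u'$, and $M_1/(\sqrt{c_0}\tau)$ becomes
$$\tfrac32\mathbf u\mathbf u'^\top+I-\mathbf n\mathbf n^\top .$$
This matrix vanishes on $\mathbf n$ and is the identity on the orthogonal complement of $\{\mathbf u,\mathbf u',\mathbf n\}$. In the basis $(\mathbf u,\mathbf u')$ of the remaining plane, it equals
$$\begin{pmatrix}1&3/2\\0&1\end{pmatrix}=2\cdot\frac{(2,1)^\top(1,2)}5+\frac12\cdot\frac{(1,-2)^\top(2,-1)}5 .$$
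This is a singular value decomposition. For the vectors $\mathbf u$ and $\mathbf u'$, it assigns mass $2/5$ to the singular value $2$ and mass $-2/5$ to the singular value $1/2$.

We use two standard perturbation facts. A perturbation of norm $\epsilon$ moves each singular value by at most $\epsilon$. For operators of bounded norm, it moves the singular subspaces of a cluster separated from the rest by a constant gap by $O(\epsilon)$ [15]. It follows that $\Lambda$ has atoms of mass $G_0(1+o(1))$ and $-G_0(1+o(1))$, located at
$$\sigma=(2+o(1))\sqrt{c_0}\,\tau\quad\text{and}\quad\sigma'=(\tfrac14+o(1))\,\sigma,\qquad\text{where }G_0=\tfrac25c_1|\mathbf k||\Pi\mathbf k|\,\Delta^2/\tau .$$

**Fourth step: the other atoms.** Note that $\Delta=G_0\,o(1)$. The remaining atoms fall into three groups.

- There are $m-2$ singular values equal to $(\tfrac12+o(1))\sigma$. The projections of $y_1$ and $\ell_1$ on their singular spaces have norm $\Delta\,o(1)$. By Cauchy–Schwarz, these atoms have total variation $G_0\,o(1)$.
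- The atom at $\sigma_0$ has mass $O(\Gamma\Delta)=G_0\,o(1)$.
- By the rank bound there is at most one more nonzero singular value, of size $\sigma\,o(1)$. By (6), all the masses sum to $J=O(m\Delta)$. So its mass is also $G_0\,o(1)$.

Center the POMDP. This removes the atom at $\sigma_0$, changes the rewards by $o(1)$, and changes $\Lambda$ by $G_0\,o(1)$ in total variation. Let $G=G_0(1+o(1))$ be the resulting mass at $\sigma$. Then $\Lambda$ has the stated form.

**Fifth step: location and size.** By (10), $M$ is a sum of $m+2$ rank-one operators whose left and right Gram matrices are continuous in $\eta$. So its second singular value $\sigma$ is continuous in $\eta$. As $\eta$ varies, $\sigma$ covers the interval
$$\big[\,3\sqrt{c_0}\,e^{-2\zeta m}\lambda^m,\ \sqrt{c_0}\,e^{-\zeta m}\lambda^m\,\big].$$
Consecutive intervals overlap for large $m$. Hence every $\sigma\le(2\Gamma)^{-c}$ is attained, and enlarging $c$ makes all the $o(1)$ terms as small as required.

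Next, $\Delta^2/\tau=\eta(\kappa^2\lambda)^m=\eta^{1-2\beta}\tau^{2\beta}\ge\eta^2\tau^{2\beta}$. Also $\eta^2\ge\lambda^{4\varepsilon m/5}\ge\sigma^{4\varepsilon/5}$, since $\sigma\le\lambda^m$. Therefore, after enlarging $c$ again,
$$G\ge\frac{\sigma^{2\beta+4\varepsilon/5}}{O(\Gamma)}\ge\sigma^{2\beta+\varepsilon}.$$

Finally, suppose $Mq=y$, and let $v$ be the right singular vector at $\sigma$. Then $G=\langle q,v\rangle\langle\ell_1,v\rangle$, so
$$\|q\|\ge G/\|\ell_1\|\ge\kappa^m/O(\Gamma).$$
Since $\log(1/\sigma)=O(m)$, this is at least $\sigma^{-1/c}$ for $c$ large. ∎
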